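\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\upi}{\underline{\pi}}

\title{Equilibria in randomized irreversible reinsurance:\\ a sharp existence criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

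\begin{document}
\maketitle

\begin{abstract}
Liang, Luo and Yu randomize an irreversible reinsurance strategy through its activation time, add an entropy reward, and assert that the resulting time-inconsistent outer problem has an equilibrium singular control law. We show that this assertion is false and replace it by an exact criterion. The entropy is only required to satisfy a H\"older condition, which covers Lipschitz functions and the Shannon and cumulative residual entropies. A time-homogeneous equilibrium exists if and only if certain chord slopes of the entropy reward avoid an interval $(0,k^*)$. All time-homogeneous equilibria then generate the same control, which we give explicitly. The constant $k^*$ is finite exactly when the drift is below an explicit negative threshold. For all other drifts, an equilibrium exists, even among time-dependent laws, if and only if the entropy is maximal at full activation. We also show that the regularized objective from which the outer problem was derived is time-consistent, and we solve it explicitly for every drift.
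\end{abstract}

\section{Introduction}

Entropy regularization is the usual way to induce exploration in continuous-time reinforcement learning; see \cite{WZZ}. For irreversible decisions it is less clear what should be randomized. \cite{Dong} regularized a stopping intensity. \cite{DFX,DFX2} regularized the probability of having stopped, which turns optimal stopping into finite-fuel singular control. \cite{LLY} carried the second idea over to irreversible reinsurance. Their insurer switches on the optimal reinsurance rule at a random time, and the probability $\eta_r$ of having done so by time $r$ earns the reward $\lambda\cE(\eta_r)$. The choice of $\eta$, called the outer problem, is time-inconsistent. Their main theoretical result, the corollary that closes their Section 7, asserts that this problem has an equilibrium among singular control laws, a class of feedback rules introduced by \cite{LLYuan}. The law proposed there is time-homogeneous.

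Existence is known to be delicate in related problems. \cite{CL} studied equilibrium stopping when the reward depends on the initial state. For a real option under non-exponential discounting, \cite{TWZ} showed that the smooth-pasting candidate can fail, and that there is then no pure equilibrium. \cite{BCL} restored existence in that example by randomizing. \cite{BLR} found a parallel phenomenon in singular control, where reflection has to give way to an exploding control rate. On the positive side, \cite{LY} gave sufficient conditions for stopping problems through penalization, and \cite{WZ} constructed pure equilibria for finite-horizon stopping with nonnegative rewards under decreasing impatience. These results do not cover the outer problem, in which the fuel is a second state variable and the cost depends on the initial state.

This paper makes three contributions, all under the H\"older condition on $\cE$ in Assumption \ref{ass}. Below, $\mu$ and $\sigma$ are the drift and volatility of the risk exposure, and $e^{ax}$ is the running cost.

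First, we give a necessary and sufficient condition for a time-homogeneous equilibrium to exist (Theorem \ref{main}). When it holds, the control generated by such an equilibrium is unique and is an explicit function of the running maximum of the exposure. We assume neither concavity of the entropy nor any shape or regularity of the waiting region. For $\mu<-\sigma^2a/2$ the theorem produces equilibria that really randomize.

Second, we treat time-dependent laws (Theorem \ref{nonex}). If $\mu\ge-\sigma^2a/2$, an equilibrium exists if and only if $\cE(1)=\max\cE$, and then it activates everything at once. Hence the existence assertion of \cite{LLY} is false. It fails for the coefficients of their numerical experiment whenever $\cE(1)<\max\cE$. For such entropies and any drift, there is also no equilibrium at small temperatures.

Third, we observe that the outer problem differs by a covariance term from the regularized objective that it was meant to represent. That objective is time-consistent and has an explicit optimal law for every drift (Theorem \ref{orig}). This last part applies the running-maximum representation of \cite{BEK}, as used in irreversible investment by \cite{RS}.

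The obstruction is of the kind found by \cite{TWZ}. Postponing activation for an instant costs a rate $I(x)$. Postponing it until the exposure reaches a threshold just above $x$ costs a different average rate $K(x)$. If waiting earns the rate $k$, a threshold $b$ can be stable only when $K(b)\le k\le I(b)$. The difficulty is to pass from thresholds to arbitrary laws. We do so with a differential inequality in divergence form that holds for every equilibrium. Integrating it against an exponential removes the unknown value function and leaves terms that can be compared between laws.

Section \ref{sec:form} recalls the outer problem, and Section \ref{sec:index} introduces $K$ and states the main results. Section \ref{sec:non} proves nonexistence. Sections \ref{sec:uniq} and \ref{sec:ver} prove that the criterion is necessary and sufficient. Section \ref{sec:orig} solves the original regularized problem.

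\section{Formulation of the Outer Problem}\label{sec:form}

Let $B$ be a Brownian motion with its usual augmented filtration, and let $\mu\in\R$ and $\sigma,a,c,\beta,\lambda>0$. Time $r$ is measured from the current date. The uncontrolled exposure is $X_r=x+\omega_r$, where $\omega_r=\mu r+\sigma B_r$, and $\bar X_r=\max_{s\le r}X_s$. We write $p_r$ for the density of $\omega_r$, and set
\[
P_r\varphi(x)=\E\varphi(X_r),\qquad \cL=\mu\partial_x+\tfrac12\sigma^2\partial_x^2,\qquad \psi(s)=\mu s+\tfrac12\sigma^2s^2 .
\]
As in \cite{LLY}, we assume $\gamma:=\beta-\psi(a)>0$. For $q>0$, let $\rho_q>0>-\theta_q$ be the roots of $\psi=q$, so that
\begin{equation}\label{roots}
\rho_q\theta_q=2q/\sigma^2,\qquad \theta_q-\rho_q=2\mu/\sigma^2 .
\end{equation}
Put $\rho=\rho_\beta>a$ and $\theta=\theta_\beta$. The letter $C$ denotes constants that may change from line to line.

The insurer chooses a non-decreasing $\xi$ to minimize $\E\int_0^\infty e^{-\beta r}(e^{a(X_r-\xi_r)}dr+c\,d\xi_r)$. By \citet[Section 3]{LLY}, the minimal cost is the $C^2$ function
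\[
\Phi(x)=\begin{cases}\gamma^{-1}\big(e^{ax}-a^2\rho^{-2}e^{a\hat x+\rho(x-\hat x)}\big),&x\le\hat x,\\ \Phi(\hat x)+c(x-\hat x),&x>\hat x,\end{cases}
\qquad\text{where } e^{a\hat x}=\frac{\beta c(a+\theta)}{a\theta}.
\]
Define
\[
I:=e^{ax}+(\cL-\beta)\Phi=\tilde I\,\one_{[\hat x,\infty)},\qquad \tilde I(x):=e^{ax}-e^{a\hat x}-\beta c(x-\hat x),\qquad Q(x,r):=e^{-\beta r}P_rI(x).
\]
Since $I'(\hat x+)=\beta ca/\theta>0$, the function $I$ is convex and non-decreasing, and $I''$ has an atom at $\hat x$. Thus, for $r>0$,
\begin{equation}\label{Qb}
0<Q\le e^{ax-\gamma r},\qquad 0<Q_x\le ae^{ax-\gamma r},\qquad 0<Q_{xx}\le C(1+r^{-1/2})e^{ax-\gamma r}.
\end{equation}
By It\^o's formula, starting the optimal rule after a deterministic delay $r$ costs
\[
\Psi(x,r):=\E\Big[\int_0^re^{-\beta s}e^{aX_s}ds+e^{-\beta r}\Phi(X_r)\Big]=\Phi(x)+\int_0^rQ(x,s)\,ds .
\]

A control for the outer problem is an adapted, non-decreasing, c\`adl\`ag process $\eta\le1$ with $\eta_{0-}=z\in[0,1]$. Its cost is
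\begin{equation}\label{J}
J(x,z;\eta)=\E\Big[\int_{[0,\infty)}\Psi(x,r)\,d\eta_r+(1-\eta_\infty)\Psi(x,\infty)-\lambda\int_0^\infty e^{-\beta r}\cE(\eta_r)\,dr\Big].
\end{equation}
For $\eta_\infty=1$ this is (4.2) of \cite{LLY}. A law need not generate a control with $\eta_\infty=1$. As in their Section 6, mass that is never activated pays the uncontrolled cost $\Psi(x,\infty)=e^{ax}/\gamma$. Our nonexistence results remain true if one admits only laws with $\eta_\infty=1$. The nontrivial equilibria constructed below have negative drift and do use this convention.

\begin{assumption}\label{ass}
The function $\cE:[0,1]\to\R$ is H\"older continuous of some order $\alpha$ with $\max\{\frac12,\frac{\theta}{a+\theta}\}<\alpha<1$.
\end{assumption}

This assumption is in force throughout. It holds for Lipschitz functions, for the Shannon entropy $-z\ln z-(1-z)\ln(1-z)$, and for the cumulative residual entropy $-(1-z)\ln(1-z)$.

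We work with the mass not yet activated. Set
\[
y=1-z,\qquad Y_r=1-\eta_{r-},\qquad H(y)=\lambda\big(\cE(1-y)-\cE(1)\big),\qquad \ell(x,y)=I(x)y-H(y).
\]
Fubini's theorem gives
\begin{equation}\label{JY}
J(x,z;\eta)=y\Phi(x)-\frac{\lambda}{\beta}\cE(1)+\mathcal J(x;Y),\qquad
\mathcal J(x;Y):=\E\int_0^\infty\big[Q(x,r)Y_r-e^{-\beta r}H(Y_r)\big]dr .
\end{equation}

\begin{definition}[Singular control law]
A \emph{law} is a closed set $\cC\subset\R\times[0,\infty)\times[0,1]$ of triples $(x,t,y)$ that contains $\{y=0\}$. It is \emph{time-homogeneous} if it does not depend on $t$. Given $(x,t,y)$ and a path of $X$, a non-increasing function $u:(0,\infty)\to[0,y]$ is \emph{feasible} if $(X_r,t+r,u_r)\in\cC$ for all $r>0$. The \emph{generated control} $Y=Y^{x,t,y}$ is the largest feasible function.
\end{definition}

In Definition 4.1 of \cite{LLY}, the control solves a Skorokhod problem in the closure of a waiting region. Our $\cC$ is this closure, and reflection has its usual meaning of the least action that keeps the state in $\cC$. The formula in their Remark 3 is a lower bound for any such action, so it gives the same control whenever it solves the Skorokhod problem.

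Because $\cC$ is closed, feasibility is preserved by pointwise suprema and by passing to left limits. Hence $Y$ exists and is left-continuous. By Helly's theorem it is upper semicontinuous in $(\omega,x,t,y,r)$, and so Borel. It is adapted because a function feasible up to time $r$ can be extended by zero. It is non-decreasing in $y$. Restriction and concatenation give the flow property: $Y_{h+\cdot}$ is the control generated from $(X_h,t+h,Y_h)$.

By Blumenthal's law, the level after the initial jump, $\pi_y(x,t):=Y^{x,t,y}_{0+}$, is deterministic. It satisfies
\begin{equation}\label{land}
(x,t,\pi_y(x,t))\in\cC,\qquad Y^{x,t,u}=Y^{x,t,y}\ \text{ a.s. for every } u\in[\pi_y(x,t),y].
\end{equation}
Write $W(x,t,y):=\mathcal J(x;Y^{x,t,y})$. In view of \eqref{JY}, Definition 4.2 of \cite{LLY} reads as follows.

\begin{definition}[Equilibrium]\label{defeq}
A law is an \emph{equilibrium} if the following holds at every $(x,t,y)$. Let $Y'$ be a control starting from $y$ such that $Y'_{0+}-Y'_h\le Mh$ for a constant $M$ and all small $h$. Let $\tilde Y^h$ equal $Y'$ on $(0,h]$ and follow the law from $(X_h,t+h,Y'_h)$ afterwards. Then
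\[
\liminf_{h\downarrow0}h^{-1}\big[\mathcal J(x;\tilde Y^h)-W(x,t,y)\big]\ge0 .
\]
\end{definition}

Let $Y^h$ be the control that stays at $y$ on $(0,h]$ and then follows the law, and put $W^h(x,t,y):=\mathcal J(x;Y^h)$. Jumping to $y'$ and then waiting is a permitted deviation, so every equilibrium satisfies
\begin{equation}\label{wait}
\liminf_{h\downarrow0}h^{-1}\big[W^h(x,t,y')-W(x,t,y)\big]\ge0,\qquad 0\le y'\le y .
\end{equation}

\section{The Activation Index and the Existence Criterion}\label{sec:index}

\subsection{Main Results}

For $v\ge0$, let $\tau_v$ be the first time that $\omega$ reaches $v$. Then $\E e^{-q\tau_v}=e^{-\rho_qv}$. Put $S(v,r)=\PP(\tau_v>r)$, with $S=0$ for $v\le0$. The first-passage density gives
\[
n(r):=S_v(0+,r)=\frac{2\max\{-\mu,0\}}{\sigma^2}+\int_r^\infty\frac{e^{-\mu^2s/(2\sigma^2)}}{\sigma\sqrt{2\pi s^3}}\,ds,\qquad \int_0^\infty e^{-qr}n(r)\,dr=\frac{\rho_q}{q}.
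\]
The \emph{activation index} is
\begin{equation}\label{K}
K(x):=\frac\beta\rho\int_0^\infty n(r)Q(x,r)\,dr .
\end{equation}
It depends on neither $\lambda$ nor $\cE$.

\begin{lemma}\label{lemK}
The function $K$ is a convex $C^1$ bijection from $\R$ onto $(0,\infty)$, with $K'>0$ and $K+K'\le Ce^{ax}$.

(a) If $\mu\ge-\sigma^2a/2$, then $K>I$ everywhere.

(b) If $\mu<-\sigma^2a/2$, there is $x^*>\hat x$ such that $K>I$ on $(-\infty,x^*)$ and $K<I$ on $(x^*,\infty)$. Moreover, $K'\ge\theta(K-I)$.
\end{lemma}

\begin{proof}
We have $K(x)=\E I(x+\omega_T)$, where $T$ is independent of $B$ and has density $\frac\beta\rho e^{-\beta r}n(r)$. The variable $\omega_T$ has a positive density, and $\E e^{a\omega_T}<\infty$ because $\gamma>0$. This gives the first assertions.

(a) Here $\E e^{a\omega_T}\ge1$. Also, $I$ is a convex, non-decreasing and non-affine function of $e^{ax}$. The strict form of Jensen's inequality gives $K>I$.

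(b) The function $n$ is completely monotone. By Bernstein's theorem, the law of $T$ is a mixture of exponential laws with rates $q\ge\beta$. So $K$ is the corresponding mixture of the functions
\begin{equation}\label{Rq}
R_q(x):=q\int_0^\infty e^{-qr}P_rI(x)\,dr=\frac{\rho_q\theta_q}{\rho_q+\theta_q}\int_0^\infty\big[e^{-\rho_qv}I(x+v)+e^{-\theta_qv}I(x-v)\big]dv .
\end{equation}
Since $\theta_q\ge\theta$, the value of $e^{a\hat x}$ gives
\begin{equation}\label{cq}
c_q:=-\int_0^\infty e^{-\theta_qv}\tilde I(\hat x-v)\,dv=\frac{\beta c}{\theta_q^2}\Big(\frac{a+\theta}{\theta}\cdot\frac{\theta_q}{a+\theta_q}-1\Big)\ge0 .
\end{equation}
Writing $I=\tilde I-\tilde I\one_{(-\infty,\hat x)}$, we obtain for $x\ge\hat x$
\[
R_q(x)-I(x)=\frac{\psi(a)}{q-\psi(a)}e^{ax}-\frac{\beta c\mu}{q}+\frac{\rho_q\theta_q}{\rho_q+\theta_q}\,c_q\,e^{-\theta_q(x-\hat x)} .
\]
As $\psi(a)<0$, this decreases strictly to $-\infty$ on $[\hat x,\infty)$, and so does $K-I$. On $(-\infty,\hat x]$ we have $K>0=I$. This yields $x^*$.

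Differentiating \eqref{Rq} gives
\[
R_q'(x)-\rho_qR_q(x)=-\rho_q\theta_q\int_0^\infty e^{-\theta_qv}I(x-v)\,dv\ge-\rho_qI(x).
\]
Also $R_q'\ge0$, and $\rho_q\ge\rho\ge\theta$ because $\mu<0$. Hence $R_q'\ge\theta(R_q-I)$, and we average over $q$.
\end{proof}

Define the \emph{critical slope} and the \emph{least chord slope} by
\[
k^*:=\begin{cases}K(x^*)=I(x^*),&\mu<-\sigma^2a/2,\\ +\infty,&\mu\ge-\sigma^2a/2,\end{cases}
\qquad \kappa(y):=\inf_{0\le u<y}\frac{H(y)-H(u)}{y-u},\quad 0<y\le1 .
\]
For concave $\cE$ we have $\kappa(1-z)=-\lambda\cE'(z+)$. By Lemma \ref{lemK},
\begin{equation}\label{cross}
I(b)\ge K(b)\iff K(b)\ge k^* .
\end{equation}
Let $\pi^*_y(x)$ be the largest maximizer of $H(u)-K(x)u$ over $u\in[0,y]$, and let
\[
\cC^*:=\{(x,t,y):\pi_y^*(x)=y\}=\{y=0\}\cup\{y>0,\ K(x)\le\kappa(y)\}.
\]
This set is closed, its sections shrink as $x$ increases, and $\pi^*_y(x)$ is the largest point of the section at $x$ that does not exceed $y$. Therefore $\cC^*$ generates
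\begin{equation}\label{Ystar}
Y_r=\pi^*_y(\bar X_r),\qquad r>0 .
\end{equation}

\begin{theorem}[Existence and uniqueness]\label{main}
Under Assumption \ref{ass}, a time-homogeneous equilibrium exists if and only if
\begin{equation}\label{crit}
\kappa(y)\notin(0,k^*)\quad\text{for every }y\in(0,1].
\end{equation}
In that case $\cC^*$ is an equilibrium, and every time-homogeneous equilibrium generates the control \eqref{Ystar} almost surely from every initial state.
\end{theorem}

\begin{theorem}[Time-dependent laws]\label{nonex}
Let Assumption \ref{ass} hold. If $\cE(1)=\max\cE$, then $\cC^*$ is an equilibrium and every equilibrium generates $\eta\equiv1$. If $\cE(1)<\max\cE$, there is no equilibrium, time-homogeneous or not, in each of the following cases:

(a) $\mu\ge-\sigma^2a/2$;

(b) $\lambda<\lambda_0$, where $\lambda_0>0$ depends only on $\mu,\sigma,a,c,\beta$ and $\cE$;

(c) $0<\sup_{0<u\le y}H(u)/u<k^*$ for some $y\in(0,1]$.
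\end{theorem}

\begin{remark}
For $\cE(z)=\min\{z,1-z\}$, the function $\kappa$ takes the values $\pm\lambda$. The two theorems show that an equilibrium exists if and only if $\lambda\ge k^*$. Starting from $z=0$, the law $\cC^*$ activates half of the mass at once and the rest when $X$ first exceeds $K^{-1}(\lambda)$. For the Shannon entropy, the cumulative residual entropy and $z(1-z)$, the function $\kappa$ takes all small positive values. These entropies have no time-homogeneous equilibrium for any values of the parameters.
\end{remark}

\begin{remark}
The fixed point argument in Section 7.3 of \cite{LLY} uses that the endpoints of a waiting region $\{G>-\Phi\}$ converge when $G$ converges locally in $C^{1+\alpha}$. This implication fails, since an arbitrarily small bump added to $G$ on its contact set enlarges the waiting region by a fixed interval. By Theorem \ref{nonex}(b), the vanishing-temperature limit in their Proposition 4.6 is vacuous when $\cE(1)<\max\cE$.
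\end{remark}

\subsection{Preliminary Properties of $K$}

We check identities with the two-sided Laplace transform $\hat\varphi(s)=\int_\R e^{-sx}\varphi(x)dx$ for $s\in(a,\rho)$. Put
\[
q=\beta-\psi(s)=\tfrac12\sigma^2(\rho-s)(\theta+s)>0 .
\]
The operator $P_r$ multiplies the transform by $e^{\psi(s)r}$. By \eqref{roots} and \eqref{K},
\begin{equation}\label{mult}
\hat K=\frac{\beta\rho_q}{\rho q}\hat I=\frac{\theta}{\theta_q}\hat I,\qquad \rho_q\theta_q=(\rho-s)(\theta+s),\qquad \theta_q-\rho_q=\theta-\rho .
\end{equation}

\begin{lemma}\label{energy}
We have $K+K'/\theta\ge I$. If $\pi:\R\to[0,1]$ is non-increasing, then
\[
\sigma^2\int_\R e^{\theta x}\int_0^\infty(Q_{xx}+\theta Q_x)(x,r)\,\E\pi(\bar X_r)\,dr\,dx=\int_\R e^{\theta x}\Big(K+\frac{K'}{\theta}-I\Big)\pi\,dx .
\]
\end{lemma}

\begin{proof}
For $\pi=\one_{(-\infty,b)}$, the identity reads
\begin{equation}\label{en1}
\int_0^\infty e^{-\theta v}\Big[I(b-v)+\sigma^2\int_0^\infty(Q_{xx}+\theta Q_x)(b-v,r)S(v,r)\,dr\Big]dv=\frac{K(b)}\theta .
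\end{equation}
All integrands are nonnegative, and $\int_0^\infty e^{-qr}S(v,r)dr=(1-e^{-\rho_qv})/q$. So the transform in $b$ of the left side is $\hat I$ times
\[
\frac1{\theta+s}+\frac{\sigma^2s(s+\theta)}{q}\Big(\frac1{\theta+s}-\frac1{\theta+s+\rho_q}\Big)=\frac1{\theta+s}+\frac{2s}{\theta_q(\theta+s+\rho_q)}=\frac1{\theta_q}.
\]
The last equality holds because $\theta_q(\theta+s+\rho_q)=(\theta+s)(\theta-s+\rho_q)$ by \eqref{mult}. Both sides of \eqref{en1} are continuous, so \eqref{en1} follows.

For $\pi=\one_{(-\infty,b)}$, the left side in the lemma is non-decreasing in $b$. This gives $K+K'/\theta\ge I$. Up to a countable set, a general $\pi$ is a mixture of such indicators with $b\le\infty$, and Tonelli's theorem completes the proof.
\end{proof}

For $b\in\R$, define
\[
D(x,b):=\int_0^\infty\big[Q(x,r)-e^{-\beta r}K(b)\big]S(b-x,r)\,dr,
\]
and put $D(x,-\infty):=0$. Note that $D(x,b)=0$ for $b\le x$.

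\begin{lemma}\label{lemD}
If $\mu<-\sigma^2a/2$, then $D(x,b)$ is non-increasing in $b$. In particular $D\le0$.
\end{lemma}

\begin{proof}
Consider the positive convolution operators $N_v\varphi(x):=e^{\rho v}\E[e^{-\beta\tau_v}(P_{\tau_v}\varphi)(x);\tau_v<\infty]$. If $\varphi$ is continuous and $|\varphi|\le Ce^{ax}$, then $N_v\varphi(x)$ is jointly continuous in $(v,x)$. The operator $N_v$ multiplies transforms by $e^{(\rho-\rho_q)v}$. Comparing transforms by means of \eqref{mult}, we get
\[
\int_0^\infty Q(x,r)S(v,r)\,dr=\frac\rho\beta\int_0^ve^{-\rho w}N_wK(x)\,dw,\qquad N_vK-K=\theta\int_0^vN_w(K-I)\,dw .
\]
The second identity and Lemma \ref{lemK}(b) give
\[
\frac{d}{dv}\big[N_vK(b-v)\big]=N_v[\theta(K-I)-K'](b-v)\le0 .
\]
Thus $N_vK(x)\le K(x+v)$. The first identity gives
\[
D(x,x+v)=\frac\rho\beta\int_0^ve^{-\rho w}\big[N_wK(x)-K(x+v)\big]dw,
\]
and both terms in the derivative with respect to $v$ are nonpositive.
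\end{proof}

\section{On the Nonexistence of Equilibrium}\label{sec:non}

Let $\cC$ be an arbitrary equilibrium. For a fixed $y$, put $f(x,t,r)=\E Y_r^{x,t,y}$ and
\[
m_1(x,t,y)=\int_0^\infty Q_x(x,r)f(x,t,r)\,dr,\qquad m_2(x,t,y)=\int_0^\infty Q_{xx}(x,r)f(x,t,r)\,dr .
\]
These functions are nonnegative and locally bounded by \eqref{Qb}. Since $\beta+\theta\mu=\sigma^2\theta^2/2>0$, Assumption \ref{ass} lets us fix $\nu\in(\theta,\frac{a\alpha}{1-\alpha}]$ with $\beta+\nu\mu>0$. Put $\varpi(x)=\min\{1,e^{-\nu x}\}$. Then $e^{\theta x}\varpi(x)$ is integrable.

\begin{lemma}\label{decay}
The function $W$ is non-increasing in $y$, and $|W|+m_1\le C\varpi(x)$.
\end{lemma}

\begin{proof}
As $h\downarrow0$, the controls $Y^h\ge Y$ decrease to a feasible function, which must be $Y$. Hence $W^h\to W$ pointwise, and \eqref{wait} gives the monotonicity. In particular $W\le W(\cdot,\cdot,0)=0$. Put
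\[
A=\E\int_0^\infty e^{-\beta r}(1+P_rI(x))Y_r\,dr,\qquad A'=\E\int_0^\infty e^{-\beta r}Y_r^\alpha\,dr .
\]
From $W\le0$, $H(u)\le Cu^\alpha$ and $I'\le C(1+I)$ we get $|W|+m_1+A\le CA'$. Jensen's inequality gives $P_rI(x)\ge I(x+\mu r)$, so $(1+P_rI(x))^{-\alpha/(1-\alpha)}\le C\varpi(x+\mu r)$. By H\"older's inequality,
\[
A'\le CA^\alpha\Big(\int_0^\infty e^{-\beta r}\varpi(x+\mu r)\,dr\Big)^{1-\alpha}\le C(A')^\alpha\varpi(x)^{1-\alpha}.
\]
Thus $A'\le C\varpi(x)$.
\end{proof}

The next result takes the place of the extended HJB system. It needs no regularity of $\cC$ or $W$.

\begin{proposition}\label{key}
Fix $y$, and define the distribution
\[
T_y:=(\partial_t+\cL-\beta)W+\sigma^2(m_2-\partial_xm_1)\qquad\text{on }\R\times(0,\infty).
\]

(a) As $h\downarrow0$, $(W^h-W)/h\to T_y+\ell(x,y)$ in the sense of distributions.

(b) $T_y+\ell(x,\pi_y)\le0$.

(c) $\ell(x,\pi_y(x,t))\le\ell(x,y)$ for almost every $(x,t)$.
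\end{proposition}

\begin{proof}
Let $\tilde X=x+\tilde\omega$ be an independent copy of $X$. Then $Q(x,h+r)=e^{-\beta h}\E Q(\tilde X_h,r)$. Let $\phi\ge0$ be a test function.

\medskip\noindent{\bf Step 1:} We prove (a). The Markov property gives
\begin{equation}\label{dec1}
W^h=\int_0^h\big[Q(x,r)y-e^{-\beta r}H(y)\big]dr+e^{-\beta h}\E W(X_h,t+h,y)+e^{-\beta h}\Gamma_h,
\end{equation}
where
\[
\Gamma_h(x,t):=\E\int_0^\infty\big[Q(\tilde X_h,r)-Q(X_h,r)\big]f(X_h,t+h,r)\,dr .
\]
After subtracting $W$ and dividing by $h$, the first two terms contribute $\ell(x,y)+(\partial_t+\cL-\beta)W$ to the limit. With $\Delta=\tilde\omega_h-\omega_h$, a change of variables gives
\[
\iint\phi\,\Gamma_h\,dx\,dt=\iiint f(x,t,r)\,\E\big[\phi(x-\omega_h,t-h)\big(Q(x+\Delta,r)-Q(x,r)\big)\big]dr\,dx\,dt .
\]
Write
\[
Q(x+\Delta,r)-Q(x,r)=\Delta\, Q_x(x,r)+\Delta^2\int_0^1(1-v)Q_{xx}(x+v\Delta,r)\,dv .
\]
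Gaussian integration by parts gives $\E[\phi(x-\omega_h,t-h)\Delta]=\sigma^2h\,\E\phi_x(x-\omega_h,t-h)$, and $\E\Delta^2=2\sigma^2h$. By \eqref{Qb} and dominated convergence,
\[
h^{-1}\iint\phi\,\Gamma_h\,dx\,dt\longrightarrow\sigma^2\iint(\phi_xm_1+\phi m_2)\,dx\,dt .
\]

\medskip\noindent{\bf Step 2:} We bound $W^h-W$ from above. By the flow property,
\begin{equation}\label{dec2}
\begin{aligned}
W^h-W={}&\E\int_0^h\big[Q(x,r)(y-Y_r)-e^{-\beta r}(H(y)-H(Y_r))\big]dr\\
&+e^{-\beta h}\E\big[W(X_h,t+h,y)-W(X_h,t+h,Y_h)\big]+\varepsilon_h,
\end{aligned}
\end{equation}
where
\[
\varepsilon_h:=\E\int_0^\infty\big[Q(x,h+r)-e^{-\beta h}Q(X_h,r)\big](Y^h_{h+r}-Y_{h+r})\,dr .
\]
Divided by $h$, the first term of \eqref{dec2} is locally bounded and tends pointwise to $\ell(x,y)-\ell(x,\pi_y)$. The second term is nonpositive by Lemma \ref{decay}.

We claim that $\varepsilon_h/h\to0$ in $L^1_{\rm loc}$. By \eqref{Qb},
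\begin{equation}\label{zeta}
|Q(x,h+r)-e^{-\beta h}Q(X_h,r)|\le e^{ax-\gamma r}\zeta_h,\qquad \zeta_h:=|e^{a\omega_h}-1|+\E|e^{a\omega_h}-1|,
\end{equation}
and $\E\zeta_h^4=O(h^2)$. Put $Z_h=\int_0^\infty e^{-\gamma r}(Y^h_{h+r}-Y_{h+r})dr$, which lies in $[0,1/\gamma]$. Splitting according to whether $\zeta_h\le h^{1/4}$, we get
\[
|\varepsilon_h|\le e^{ax}\E[\zeta_hZ_h]\le e^{ax}\big(h^{1/4}\E Z_h+Ch^{5/4}\big).
\]
The bounded function $m_0=\int_0^\infty e^{-\gamma r}f\,dr$ satisfies
\[
0\le e^{-\gamma h}\E Z_h\le h+e^{-\gamma h}\E m_0(X_h,t+h)-m_0(x,t).
\]
Multiply by $\phi$, integrate, and move the shift onto $\phi$. This gives $\iint\phi\,\E Z_h=O(h)$, and the claim follows.

Now (b) follows from (a) and \eqref{dec2}. Along some sequence $h\downarrow0$ we have $\varepsilon_h/h\to0$ almost everywhere. Then \eqref{dec2} and \eqref{wait} with $y'=y$ give (c).
\end{proof}

From now on, $\chi_j(x)=\chi_1(x/j)$, where $\chi_1\in C_c^\infty(\R)$ is even, equals $1$ near $0$, and is non-increasing on $[0,\infty)$.

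\begin{proof}[Proof of Theorem \ref{nonex}]
If $\cE(1)=\max\cE$, then $H\le0$ and $\kappa\le0$. So \eqref{crit} holds, and $\cC^*$ is an equilibrium by Section \ref{sec:ver}. For any equilibrium, $W\le0$ and $Q>0$ force $Y=0$.

Now let $\cE(1)<\max\cE$, and suppose that $\cC$ is an equilibrium. Take $y=1$ in cases (a) and (b), and the given $y$ in case (c).

\medskip\noindent{\bf Step 1:} We compare with the myopic rule. Let $\upi(x)$ be the smallest minimizer of $\ell(x,\cdot)$ on $[0,y]$. It is non-increasing. On $(-\infty,\hat x]$ it equals the smallest maximizer $y_0$ of $H$ on $[0,y]$, and $y_0>0$. From $I\upi\le H(\upi)\le C\upi^\alpha$ we get
\begin{equation}\label{myop}
(1+I)\upi+|\ell(x,\upi)|\le C\varpi .
\end{equation}
Let $u=\upi(x_0)$. For $x\le x_0$ and $u'<u$ we have $\ell(x,u')>\ell(x,u)$. Proposition \ref{key}(c) at level $u$ therefore gives $\pi_u=u$ almost everywhere on $\{x\le x_0\}$. By \eqref{land} and closedness, $(x,t,u)\in\cC$ for all $x\le x_0$ and $t\ge0$. Hence $r\mapsto\upi(\bar X_r)$ is feasible, and $Y^{x,t,y}_r\ge\upi(\bar X_r)$. Also $\ell(x,\pi_y)\ge\ell(x,\upi)$. By Lemma \ref{energy}, for every $t$,
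\[
\Lambda(t):=\int_\R e^{\theta x}\big[\ell(x,\pi_y)+\sigma^2(m_2+\theta m_1)\big]dx\ \ge\ \underline\Lambda:=\int_\R e^{\theta x}\Big[\ell(x,\upi)+\Big(K+\frac{K'}\theta-I\Big)\upi\Big]dx .
\]

\medskip\noindent{\bf Step 2:} We show that $\underline\Lambda\le0$. Take $0\le\vartheta\in C_c^\infty(0,\infty)$ with integral $1$, and test Proposition \ref{key}(b) against $\vartheta(t/T)e^{\theta x}\chi_j(x)$. The adjoint of $\cL-\beta$ annihilates $e^{\theta x}$, because $\psi(-\theta)=\beta$. Let $j\to\infty$. The terms containing $W$ and $m_1$ converge by Lemma \ref{decay}. The others converge by monotone convergence, since $\ell\ge-C\varpi$ and $m_2\ge0$. We obtain
\[
T\underline\Lambda\le\int\vartheta(t/T)\Lambda(t)\,dt\le\iint T^{-1}\vartheta'(t/T)\,e^{\theta x}W\,dx\,dt\le C .
\]
Letting $T\to\infty$ gives $\underline\Lambda\le0$.

\medskip\noindent{\bf Step 3:} We show that $\underline\Lambda>0$. The function $\ell(x,\upi(x))=\min_{u\le y}\ell(x,u)$ is locally Lipschitz, with derivative $I'\upi$ almost everywhere. Integration by parts, justified by \eqref{myop}, gives
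\begin{equation}\label{Lam}
\theta\underline\Lambda=\int_\R\big(e^{\theta x}(K-I)\big)'\upi\,dx=\int_\R e^{\theta x}(K-I)\,(-d\upi).
\end{equation}
The positive measure $-d\upi$ has mass $y_0>0$.

In case (a), $K>I$ everywhere. In case (c), $\upi(x)=0$ whenever $I(x)\ge\sup_{0<u\le y}H(u)/u$. So $-d\upi$ is carried by $\{I<k^*\}$, where $K>I$. In both cases $\underline\Lambda>0$.

In case (b), $y_0$ does not depend on $\lambda$, and $\upi\to y_0\one_{(-\infty,\hat x]}$ as $\lambda\downarrow0$. The bound \eqref{myop} is uniform for $\lambda\le1$. So the first integral in \eqref{Lam} tends to $y_0e^{\theta\hat x}K(\hat x)>0$, and $\underline\Lambda>0$ for small $\lambda$. Each case contradicts Step 2.
\end{proof}

\begin{remark}
Suppose that $\cE$ is concave and \eqref{crit} fails. Then there is also no time-dependent equilibrium whose sections at each $(x,t)$ are intervals. To see this, use the left-continuity of $\kappa$ to choose $y_1<y_2$ such that the slopes of $H$ on $[y_1,y_2]$ lie in a compact subset of $(0,k^*)$. For such a law, $Y^{x,t,y_1+u}-Y^{x,t,y_1}$ is generated by the law shifted down by $y_1$. With the reward $H(y_1+u)-H(y_1)$, its value is $W(x,t,y_1+u)-W(x,t,y_1)$, which is non-increasing in $u$. The shifted law also inherits Proposition \ref{key}(c), by convexity of $\ell(x,\cdot)$. These are the only two consequences of equilibrium on which the proof of case (c) rests, so that proof applies.

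For $\mu<-\sigma^2a/2$, outside this remark and Theorem \ref{nonex}, we do not decide whether a time-dependent equilibrium can exist when \eqref{crit} fails.
\end{remark}

\section{Characterization of Time-Homogeneous Equilibria}\label{sec:uniq}

In this section $\cC$ is a time-homogeneous equilibrium, and we drop $t$. We first show that the inequality in Proposition \ref{key}(b) is an equality.

\begin{proposition}\label{ode}
For each $y$, the function $W(\cdot,y)$ is $C^1$ with a locally Lipschitz derivative, $m_1(\cdot,y)$ is locally Lipschitz, and
\begin{equation}\label{eqW}
(\cL-\beta)W+\sigma^2(m_2-\partial_xm_1)+\ell(x,\pi_y)=0\quad\text{a.e. on }\R .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1:} We prove a Lipschitz estimate. For an integer $i\ge1$, put $f_i(x,r)=\E(Y^{x,y}_r)^i$ for $r>0$, and $f_i=y^i$ for $r\le0$. Let $\tau$ be the time at which $X$, started at $x$, hits $x'$. The flow property, monotonicity in $y$ and the strong Markov property give $f_i(x,r)\le\E f_i(x',r-\tau)$. Since $f_i(x',\cdot)$ is non-increasing, for $q>0$ we get
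\begin{align*}
\int_0^\infty e^{-qr}\big(f_i(x,r)-f_i(x',r)\big)^+dr&\le\E\int_0^\infty e^{-qr}\big(f_i(x',r-\tau)-f_i(x',r)\big)dr\\
&\le q^{-1}\E(1-e^{-q\tau})\le C_q|x-x'| .
\end{align*}
Exchanging $x$ and $x'$, we see that $x\mapsto f_i(x,\cdot)$ is Lipschitz into $L^1(e^{-qr}dr)$.

Approximating $H$ uniformly by polynomials shows that $W$ is continuous in $x$. By \eqref{Qb}, $m_1$ is locally Lipschitz. By symmetry, the term $\Gamma_h$ in \eqref{dec1} equals
\[
-\frac12\,\E\int_0^\infty\big[Q(\tilde X_h,r)-Q(X_h,r)\big]\big[f(\tilde X_h,r)-f(X_h,r)\big]dr,
\]
which is $O(h)$ locally uniformly. Therefore
\begin{equation}\label{O1}
(W^h-W)/h=(P_hW-W)/h+O(1)\quad\text{locally uniformly in }x .
\end{equation}

\medskip\noindent{\bf Step 2:} We prove the regularity of $W$. On a bounded interval, \eqref{wait} and \eqref{O1} give $\liminf_{h\downarrow0}(P_hW-W)/h\ge-C$ at every point. Since $W$ is bounded, a $C^2$ function $\varphi$ touching $W$ from above at $x$ satisfies $\cL\varphi(x)\ge-C$. Adding to $W$ a solution of $\cL w=C$ thus gives a function that is convex in the natural scale of $X$. Hence $\cL W\ge-C$ in distributions. Proposition \ref{key}(b) and Step 1 bound $\cL W$ from above. So $\cL W$ is locally bounded, and $W_x$ is locally Lipschitz.

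\medskip\noindent{\bf Step 3:} We prove \eqref{eqW}. The quotients in \eqref{O1} are now locally bounded. Fatou's lemma, \eqref{wait} and Proposition \ref{key}(a) give $T_u\ge-\ell(x,u)$ almost everywhere, for every level $u$.

Let $u<y$ be rational. On the set $\{\pi_y\le u\}$, the functions $W,m_1,m_2$ at level $u$ agree with those at level $y$, by \eqref{land}. Derivatives of locally Lipschitz functions agree almost everywhere on a set where the functions agree. So $T_y=T_u\ge-\ell(x,u)$ almost everywhere on this set. Letting $u\downarrow\pi_y(x)$ gives $T_y\ge-\ell(x,\pi_y)$ almost everywhere on $\{\pi_y<y\}$. On $\{\pi_y=y\}$ the same inequality is the case $u=y$ above. Proposition \ref{key}(b) is the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: uniqueness and necessity]
Let $\cG$ be the set of $x$ such that $\ell(x,\pi_u(x))\le\ell(x,u)$ for all rational $u\in[0,1]$. It has full measure by Proposition \ref{key}(c).

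\medskip\noindent{\bf Step 1:} We show that, for $x_0\in\cG$ and $y'=\pi_y(x_0)$,
\begin{equation}\label{prop}
\pi_y(x)=\pi_{y'}(x)\le y'\qquad\text{for all }x\ge x_0 .
\end{equation}
We may assume $y'<y$. By \eqref{land}, $\pi_u(x_0)=y'$ for $u\in[y',y]$. So $\ell(x_0,u)\ge\ell(x_0,y')$ for rational $u$ in this interval, and by continuity for all $u$ in it. Since $I$ is non-decreasing, this inequality persists for $x\ge x_0$.

Let $\delta$ denote the difference between a quantity at level $y$ and at level $y'$, and let $x>x_0$. If $\pi_y(x)\le y'$, then $\pi_y(x)=\pi_{y'}(x)$. Otherwise $\ell(x,\pi_y)\ge\ell(x,y')$. With Proposition \ref{key}(c) at level $y'$, this shows that
\[
\delta\ell:=\ell(x,\pi_y)-\ell(x,\pi_{y'})\ge0\quad\text{a.e. on }(x_0,\infty).
\]
By \eqref{land}, $\delta W$ and $\delta m_1$ vanish at $x_0$. Since $\delta W\le0$, its derivative vanishes there too. Multiply the difference of the two equations \eqref{eqW} by $e^{\theta x}\chi_j$, integrate by parts on $(x_0,\infty)$, and let $j\to\infty$ using Lemma \ref{decay}. We get
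\[
\int_{x_0}^\infty e^{\theta x}\big[\delta\ell+\sigma^2(\delta m_2+\theta\,\delta m_1)\big]dx=0 .
\]
All three terms are nonnegative, so the continuous function $\delta m_1$ vanishes on $[x_0,\infty)$. As $Q_x>0$, we have $Y^{x,y}=Y^{x,y'}$ almost surely for $x\ge x_0$. This proves \eqref{prop}.

\medskip\noindent{\bf Step 2:} We show that the control is a function of $\bar X$. By \eqref{prop}, every $\pi_u$ is non-increasing on $\cG$. Keep $x_0$ and $y'$ as in Step 1. Since $\pi_{y'}(x_0)=y'$, we obtain
\begin{equation}\label{trunc}
\pi_{y'}(x)=\pi_y(x\vee x_0),\qquad x\in\cG .
\end{equation}
By \eqref{land} and closedness, $(x,\pi_y(x_0))\in\cC$ for all $x\le x_0$.

Put $\bar\pi_y(x)=\inf\{\pi_y(x_0):x_0\in\cG,\ x_0<x\}$. This function is non-increasing, left-continuous and equal to $\pi_y$ almost everywhere. By closedness again, $r\mapsto\bar\pi_y(\bar X_r)$ is feasible, so $Y_r\ge\bar\pi_y(\bar X_r)$. Conversely, the strong Markov property shows that $Y\le\pi_y(x_0)$ after $X$ has hit $x_0$. Applying this on a countable dense subset of $\cG$, we conclude that $Y_r=\bar\pi_y(\bar X_r)$ for all $r>0$, almost surely.

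\medskip\noindent{\bf Step 3:} We identify $\pi_y$. Test \eqref{eqW} against $e^{\theta x}\chi_j$, let $j\to\infty$ as in Section \ref{sec:non}, and apply Lemma \ref{energy} to $\bar\pi_y$. For every $y$ this gives
\begin{equation}\label{zero}
\int_\R e^{\theta x}\Big[\Big(K+\frac{K'}\theta\Big)\pi_y-H(\pi_y)\Big]dx=0 .
\end{equation}
The integral converges absolutely, because the bracket is at least $\ell(x,\pi_y)\ge-C\varpi$. Define
\[
g_y(x):=\theta e^{-\theta x}\int_x^\infty e^{\theta w}\Big[\Big(K+\frac{K'}\theta\Big)\pi_y-H(\pi_y)\Big](w)\,dw .
\]
For $x_0\in\cG$, apply \eqref{zero} at level $y'=\pi_y(x_0)$ and use \eqref{trunc}. The integral over $(-\infty,x_0)$ equals $\theta^{-1}e^{\theta x_0}[K(x_0)y'-H(y')]$. Hence
\begin{equation}\label{gval}
g_y=H(\pi_y)-K\pi_y\quad\text{on }\cG .
\end{equation}
Differentiating the definition of $g_y$ and using \eqref{gval}, we find $g_y'=-K'\pi_y$ almost everywhere. Since $g_y(+\infty)=0$, we have $g_y(x)=\int_x^\infty K'\pi_y$. In particular $g_y$ is non-decreasing in $y$.

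Fix $x\in\cG$ and let $u=\pi^*_y(x)$. As $K(x)>0$, we have $H(u)>H(u')$ for all $u'<u$. Since $I=0$ on $(-\infty,\hat x]$, Proposition \ref{key}(c) provides $x_1\in\cG$ with $x_1<x$ and $\pi_u(x_1)=u$. Then
\[
g_y(x)\ge g_u(x)=H(u)-K(x_1)u-\int_{x_1}^xK'\pi_u\ \ge\ H(u)-K(x)u .
\]
By \eqref{gval}, $\pi_y(x)$ maximizes $H(u)-K(x)u$ over $[0,y]$. The maximizer is unique except for countably many $x$, because the maximum is a convex function of $K(x)$ and $K$ is strictly increasing. So $\bar\pi_y=\pi^*_y$ almost everywhere, and by left-continuity everywhere. This proves \eqref{Ystar}.

\medskip\noindent{\bf Step 4:} We prove \eqref{crit}. Suppose that $\kappa(y)>0$, and let $b=K^{-1}(\kappa(y))$. For almost every $x>b$ we have $\pi_y(x)=\pi^*_y(x)<y$. Proposition \ref{key}(c) then gives
\[
I(x)\ge\frac{H(y)-H(\pi_y(x))}{y-\pi_y(x)}\ge\kappa(y)=K(b).
\]
Letting $x\downarrow b$ and using \eqref{cross}, we get $\kappa(y)\ge k^*$.
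\end{proof}

\section{Verification of the Equilibrium Law}\label{sec:ver}

We decompose the control into one stopping time for each level of fuel, a classical device in singular control; see \cite{KS}. The slopes attached to the levels are those of a concave envelope of $H$.

\begin{proof}[Proof of Theorem \ref{main}: sufficiency]
Assume \eqref{crit}, and let $W$ and $W^h$ refer to $\cC^*$.

\medskip\noindent{\bf Step 1:} We show that $W$ is non-increasing in $y$. For $0<u<y$, let $k_y(u)$ be the left derivative at $u$ of the concave envelope of $H|_{[0,y]}$. Put $b_y(u)=K^{-1}(k_y(u))$ if $k_y(u)>0$, and $b_y(u)=-\infty$ otherwise. Then
\[
u\le\pi^*_y(x)\iff x\le b_y(u),
\]
so $b_y(u)$ is non-decreasing in $y$. The envelope agrees with $H$ at $0$, at $y$ and at every $\pi^*_y(x)$. Consequently
\[
Y_r=\int_0^y\one_{\{\bar X_r\le b_y(u)\}}du,\qquad H(Y_r)=\int_0^yk_y(u)\one_{\{\bar X_r\le b_y(u)\}}du .
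\]
The same formulas hold for $Y^h$, with the indicator equal to $1$ for $r\le h$ and with the maximum taken over $[h,r]$ for $r>h$. In particular,
\begin{equation}\label{value}
W(x,y)=\int_0^yD(x,b_y(u))\,du .
\end{equation}

Suppose that $b=b_y(u)$ is finite, and let $u'=\pi^*_y(b)\ge u$. Then $\kappa(u')\ge K(b)$. A strict inequality would give $\pi^*_y(x)\ge u'\ge u$ for some $x>b$, which is impossible. So $K(b)=\kappa(u')$, and \eqref{crit} and \eqref{cross} give
\begin{equation}\label{good}
I(b)\ge K(b)\quad\text{whenever }b=b_y(u)\text{ is finite}.
\end{equation}
If $k^*=\infty$, no $b_y(u)$ is finite and $W=0$. Otherwise, \eqref{value} and Lemma \ref{lemD} show that $W$ is non-increasing in $y$.

\medskip\noindent{\bf Step 2:} We show that $\liminf_{h\downarrow0}(W^h-W)/h\ge0$ at every $(x,y)$. A level with $k_y(u)\le0$ contributes $\int_0^h[Q(x,r)-e^{-\beta r}k_y(u)]dr\ge0$ to $W^h-W$.

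Consider a level with a finite threshold $b$. Let $\Sigma_h(r)$ be the probability that it has not been activated by time $r$ under $Y^h$. Then $\Sigma_h(r)=1$ for $r\le h$, and
\[
\Sigma_h(r)=\int_0^\infty p_h(b-x-v)S(v,r-h)\,dv,\qquad 0<h<r .
\]
We have $S_r=-\mu S_v+\frac12\sigma^2S_{vv}$ and $S(0,r)=0$. Using the forward equation for $p$ and integrating by parts gives
\[
\partial_h\Sigma_h(r)=\tfrac12\sigma^2p_h(b-x)\,n(r-h).
\]
Moreover $\Sigma_h(r)\to S(b-x,r)$ as $h\downarrow0$, and $\Sigma_h(r)\to\PP(X_r<b)$ as $h\uparrow r$. Hence
\[
\Sigma_h(r)-S(b-x,r)=\one_{\{r\le h\}}\PP(X_r>b)+\frac{\sigma^2}2\int_0^{h\wedge r}p_s(b-x)\,n(r-s)\,ds .
\]
Integrate this against $Q(x,r)-e^{-\beta r}K(b)$, and use \eqref{K} and $\sigma^2\rho/(2\beta)=1/\theta$. The contribution of the level is $\int_0^he^{-\beta s}F(s,b)\,ds$, where
\[
F(s,b):=\big(P_sI(x)-K(b)\big)\PP(X_s>b)+\theta^{-1}\big(P_sK(x)-K(b)\big)p_s(b-x).
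\]

For fixed $x$, the function $F$ is bounded on $(0,1]\times\R$. For the first term this follows from $K(b)\PP(X_s>b)\le P_sK(x)$. For the second it follows from
\[
|P_sK(x)-K(b)|\le C\big(\sqrt s+|b-x|e^{a|b-x|}\big).
\]
Since $K$ is $C^1$, we also have $P_sK(x)-K(x)=o(\sqrt s)$. Therefore
\[
\lim_{s\downarrow0}F(s,b)=\big(I(x)-K(b)\big)\big(\one_{\{x>b\}}+\tfrac12\one_{\{x=b\}}\big).
\]
This is nonnegative by \eqref{good}, because $I$ is non-decreasing. Bounded convergence in $u$ finishes the step.

\medskip\noindent{\bf Step 3:} We treat a general deviation. Let $Y'$ be as in Definition \ref{defeq}. Put $y'=Y'_{0+}$, which is deterministic, and $y''=Y'_h\in[y'-Mh,y']$. Splitting at time $h$ as in \eqref{dec2} and using \eqref{zeta}, we obtain
\[
\mathcal J(x;\tilde Y^h)-W^h(x,y')\ge o(h)+e^{-\beta h}\E\big[W(X_h,y'')-W(X_h,y')\big]-e^{ax}\E[\zeta_hZ'_h].
\]
Here $Z'_h\in[0,1/\gamma]$ is the conditional mean, at time $h$, of the $\gamma$-discounted difference between the two continuations. The middle term is nonnegative by Step 1.

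The maximum of $\omega$ up to an independent exponential time of rate $\gamma$ is exponential with rate $\rho_\gamma$. As $K'$ is non-decreasing,
\[
Z'_h=\frac{\rho_\gamma}{\gamma}\int_0^\infty e^{-\rho_\gamma v}(\pi^*_{y'}-\pi^*_{y''})(X_h+v)\,dv\le\frac{C}{K'(X_h)}\int_{X_h}^\infty K'\,(\pi^*_{y'}-\pi^*_{y''}) .
\]
The envelope formula gives $\int_x^\infty K'\pi^*_y=\max_{u\le y}[H(u)-K(x)u]$. Hence the last integral is at most $C(y'-y'')^\alpha\le Ch^\alpha$. Use this bound on $\{|\omega_h|\le1\}$, and the Gaussian tail on the complement. Since $\alpha>\frac12$, we get $\E[\zeta_hZ'_h]=O(h^{\alpha+1/2})=o(h)$.

Finally, Steps 2 and 1 give
\[
\mathcal J(x;\tilde Y^h)\ge W^h(x,y')+o(h)\ge W(x,y')+o(h)\ge W(x,y)+o(h).
\]
So $\cC^*$ is an equilibrium. Its value is given by \eqref{JY} and \eqref{value}.
\end{proof}

\section{Optimal Law for the Original Regularized Problem}\label{sec:orig}

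The starting point of \cite{LLY} is their objective (2.3), the expected cost along the randomized strategy minus the entropy reward. After activation at time $\tau$, the least remaining cost is $\Phi(X_\tau)$. By It\^o's formula, the total expected cost of activating at $\tau$ is $\Phi(x)+\E\int_0^\tau e^{-\beta r}I(X_r)dr$. Once the reinsurance rule has been optimized, that objective is therefore the case $z=0$ of
\begin{equation}\label{Jo}
J^\circ(x,z;\eta)=y\Phi(x)-\frac\lambda\beta\cE(1)+\E\int_0^\infty e^{-\beta r}\big[I(X_r)Y_r-H(Y_r)\big]dr .
\end{equation}
Comparing with \eqref{JY}, we find
\[
J-J^\circ=\int_0^\infty e^{-\beta r}\operatorname{Cov}\big(I(X_r),\eta_r\big)\,dr .
\]
The two objectives agree for deterministic $\eta$, but not for general feedback controls. The time-inconsistency comes entirely from this difference. Define
\[
K^\circ(x):=\frac{\beta c}{a}\Big(e^{a(x-\hat x)^+}-1-a(x-\hat x)^+\Big),
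\]
and let $\pi^\circ_y$ and $\cC^\circ$ be defined like $\pi^*_y$ and $\cC^*$, with $K^\circ$ in place of $K$.

\begin{theorem}\label{orig}
Under the standing assumptions, for every drift and temperature, the control $Y^\circ_r=\pi^\circ_y(\bar X_r)$ generated by $\cC^\circ$ minimizes \eqref{Jo} from every initial state. If $\cE$ is strictly concave, it is the only minimizer.
\end{theorem}

\begin{proof}
We have $K^\circ(x)=\theta\int_0^\infty e^{-\theta v}I(x-v)dv$. For $x\ge\hat x$ this is a direct computation, since $c_\beta=0$ in \eqref{cq} allows us to replace $I$ by $\tilde I$. By \eqref{Rq}, $R_\beta(x)=\rho\int_0^\infty e^{-\rho v}K^\circ(x+v)dv$. Equivalently,
\begin{equation}\label{BE}
\E\int_0^\infty e^{-\beta r}I(X_r)\,dr=\E\int_0^\infty e^{-\beta r}K^\circ(\bar X_r)\,dr .
\end{equation}
For a stopping time $\tau$, the strong Markov property gives
\[
\E\int_\tau^\infty e^{-\beta r}I(X_r)\,dr=\E\int_\tau^\infty e^{-\beta r}K^\circ\Big(\max_{\tau\le s\le r}X_s\Big)dr\le\E\int_\tau^\infty e^{-\beta r}K^\circ(\bar X_r)\,dr .
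\]
Equality holds if $X_\tau=\bar X_\tau$ on $\{\tau<\infty\}$. Subtract this from \eqref{BE}, take $\tau=\inf\{r:Y_r<u\}$, and integrate over $u\in(0,y)$. We obtain
\[
\E\int_0^\infty e^{-\beta r}\big[I(X_r)Y_r-H(Y_r)\big]dr\ge\E\int_0^\infty e^{-\beta r}\big[K^\circ(\bar X_r)Y_r-H(Y_r)\big]dr,
\]
with equality for $Y^\circ$. The control $Y^\circ$ minimizes the last integrand pointwise. When $H$ is strictly concave, the pointwise minimizer is unique.
\end{proof}

\begin{remark}
For the Shannon entropy and the cumulative residual entropy, the optimal controls are, respectively,
\[
\eta_r=z\vee\big(1+e^{-K^\circ(\bar X_r)/\lambda}\big)^{-1}\qquad\text{and}\qquad \eta_r=z\vee\big(1-e^{-1-K^\circ(\bar X_r)/\lambda}\big).
\]
By Theorem \ref{main}, the outer problem \eqref{J} has no time-homogeneous equilibrium for either entropy.
\end{remark}

\end{document}
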